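# Optimal selling time with competing buyers: when private information hastens the sale

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller owns one indivisible object and faces ex ante identical buyers whose privately observed values evolve over time. With one buyer, private information is known to delay the sale under standard monotonicity conditions. We show that competition can reverse this conclusion. Suppose that values receive multiplicative shocks, independent over time, whose logarithms have an exchangeable log-concave density, and that initial demand has increasing price elasticity. Then, for any number of buyers and any horizon, the revenue-maximizing sale is weakly earlier than the efficient sale in the sense of stochastic dominance, at every initial profile at which some buyer is not excluded. If the shocks have full support, the elasticity condition can be replaced by ex post implementability of the relaxed solution. The proof rests on a comparison theorem for the gaps between ranked random walks. Under related conditions, the reversal also occurs in a thick-market, high-persistence limit of the autoregressive model.

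Keywords: optimal stopping, dynamic mechanism design, auction timing, competition, stochastic dominance

JEL Classification: C73; D44; D82

## 1 Introduction

We ask whether private information still delays the sale of an object when several buyers compete for it. A government may hold a license, or a university a patent, whose value to each of several firms drifts over time. The owner must decide who receives it and when.

Yoon (2021) studies this problem with one buyer. Revenue maximization deducts an inherited information rent from the buyer's value, and under his monotonicity conditions the sale is weakly later than the efficient sale on every realization. The same deduction is made from every buyer's value when there are several, so one might expect the same conclusion.

Competition, however, creates a second reason to wait. When the leading buyers are close, it pays to see which of them pulls ahead. Information rents are heavier on buyers who start with low values, so the race in virtual values is less close than the race in true values. The seller then has less to learn than a surplus-maximizing planner.

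This settles the comparison in the first period only. If an initial underdog later takes the lead, his handicap makes the seller's race closer than the planner's. With many buyers and a long horizon, the ranking can change many times, and the two sale dates cannot be ordered path by path.

We show that they can be ordered in distribution. Theorem 1 concerns symmetric buyers with multiplicative shocks. It assumes increasing price elasticity and a condition on the log shocks that is weaker than log-concavity. Unless she excludes every buyer at the outset, the seller is at least as likely as the planner to have sold by any given date. Theorem 2 shows that, with full-support shocks, this conclusion holds whenever the solution of the relaxed problem is ex post implementable. Theorem 3 turns to Yoon's autoregressive model, where a lone buyer can be strictly delayed. With an increasing hazard rate, bounded log-concave shocks and boundary conditions stated there, the sale is hastened in the limit of many buyers and high persistence.

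The effect can be large. Take two buyers with uniform initial values whose discounted values do not grow in expectation. Given that some buyer is not excluded, the seller's expected wait is exactly one third of the planner's. A lognormal example shows that the difference in expected sale dates need not vanish as the number of buyers grows.

Delay is the usual finding when real options are sold or procured under private information (Board, 2007; Cong, 2020; Arve and Zwart, 2023). The closest comparison is with Chaves and Ichihashi (2024), where waiting brings new bidders and increasing price elasticity makes the seller wait too long. Crémer *et al.* (2007) find a related lengthening of the search for bidders. In those models, dispersed virtual values make a fresh draw more attractive. Here waiting brings news about existing bidders, and the same elasticity condition gives the opposite sign. Banchio *et al.* (2024) study an auctioneer who learns about advertisers over time, and they also observe that close bids encourage waiting. Their auctioneer commits to a format but not to its timing, whereas ours has full commitment.

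The optimal mechanism itself is not our contribution. It adapts the virtual-pivot mechanism of Kakade *et al.* (2013), which builds on Bergemann and Välimäki (2010), and the revenue formula is that of Eső and Szentes (2007) and Pavan *et al.* (2014). Our main tool is Lemma 1, which says that wider gaps between ranked random walks remain stochastically wider. Its Gaussian case follows from Sarantsev's (2019) comparison of competing Brownian particles, and Lewis and Thompson (1981) prove an analogue for the dispersive order of distributions. We obtain the general case by a transposition argument of the kind used by Hollander *et al.* (1977). To our knowledge, the resulting ordering of sale dates is new.

Section 2 analyzes the complete-information problem. Section 3 derives the optimal mechanism and compares the sale dates. Section 4 gives examples, and Section 5 discusses the limits of the results. All proofs are in the appendices.

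## 2 The complete-information stopping benchmark

There are $n$ buyers and periods $t=1,\dots,T$, with $2\le T\le\infty$. All parties are risk neutral and have discount factor $\delta\in(0,1]$. The seller has no use for the object, and buyer $i$ obtains $\theta_{i,t}$ if he receives it in period $t$. The initial values $\theta_{i,1}$ are independent draws from a distribution $F$ with finite mean and a continuous positive density $f$ on $(\underline\theta,\overline\theta)$, where $0\le\underline\theta<\overline\theta\le\infty$. Monotonicity is meant in the weak sense throughout.

We consider two laws of motion, which correspond to Examples 3 and 2 of Yoon (2021).

In the *scaling model*,
$$\theta_{i,t}=\theta_{i,t-1}U_{i,t}.$$
Each vector $U_t\in(0,\infty)^n$ is exchangeable. These vectors are independent of each other and of the initial values, and their distribution may depend on $t$. Put $Y_{i,t}=U_{i,2}\cdots U_{i,t}$, with $Y_{i,1}=1$, and assume $\sum_t\delta^{t-1}E[Y_{i,t}]<\infty$.

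In the *autoregressive model*, $T<\infty$ and
$$\theta_{i,t}=\gamma\theta_{i,t-1}+(1-\gamma)\epsilon_{i,t},\qquad 0<\gamma<1.$$
The shocks are integrable, i.i.d., and independent of the initial values. Put $Y_{i,t}=\gamma^{t-1}$. In both models, $Y_{i,t}$ is the effect of the initial value on the period-$t$ value.

We let the process start from any profile $z$, taken from $\mathbb R^n_+$ in the scaling model and from $\mathbb R^n$ in the autoregressive model. The maximal expected surplus $W_t$ and the continuation value $C_t$ satisfy
$$W_t(z)=\max\{\max_i z_i,\;C_t(z)\},\qquad C_t(z)=\delta E[W_{t+1}(z_{t+1})\mid z_t=z],$$
with $C_T=0$ if $T<\infty$. When a policy is written as a function of the shocks, its expected payoff is affine and increasing in $z$, with uniformly bounded slopes. Hence $W_t$ and $C_t$ are symmetric, increasing, convex and Lipschitz. In the scaling model they are also homogeneous of degree one.

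The *benchmark rule* sells to a buyer with the largest coordinate as soon as that coordinate is positive and at least $C_t(z_t)$. Thus, as in Yoon (2021), ties favor selling. This rule is optimal. For $T=\infty$, that is because discounted payoffs have an integrable supremum and tend to zero (Ferguson, 2006, Chapter 3). Let $\tau(z)$ be its sale date from the initial profile $z$, with $\tau(z)=\infty$ if there is no sale. The efficient sale date is
$$\tau^0=\tau(\theta_{1,1},\dots,\theta_{n,1}).$$

Write $z_{(1)}\ge\dots\ge z_{(n)}$ for the ranked coordinates of $z$. For $j<n$, define the gaps and, for nonzero $z\in\mathbb R_+^n$, the ratios
$$\Delta_j(z)=z_{(j)}-z_{(j+1)},\qquad \rho_j(z)=z_{(j+1)}/z_{(j)},$$
with $0/0=0$. Smaller ratios describe a race that is less close.

**Proposition 1.** *In the scaling model, suppose $\rho(z')\le\rho(z)$. If the benchmark rule sells at $z$ in period $t$, it also sells at $z'$ in period $t$.*

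Such properties are familiar for options on the maximum of several assets (Broadie and Detemple, 1997). The substantive question is whether the order of the ratios survives the shocks.

A density on $\mathbb R^n$ is *Schur-concave* if it is invariant under permutations and does not fall when two coordinates are moved toward each other with their sum fixed.

**Assumption 1.** (Regular shocks) For each $t\ge2$, the vector $\ln U_t$ has a Schur-concave density.

Every exchangeable log-concave density qualifies. The assumption therefore covers independent uniform, gamma and lognormal shocks, as well as equicorrelated lognormal shocks. It is preserved if all values are also multiplied by an independent common shock.

For random vectors, $A\le_{st}B$ means that they can be coupled so that $A\le B$ almost surely. Equivalently, $E[H(A)]\le E[H(B)]$ for every bounded, continuous, increasing $H$ (Müller and Stoyan, 2002, Section 3.3). In particular, the order is preserved under weak limits.

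**Lemma 1.** *Let $\xi$ have a Schur-concave density on $\mathbb R^n$, and let $a,a'\in\mathbb R^n$. If $\Delta(a)\le\Delta(a')$, then*
$$\Delta(a+\xi)\le_{st}\Delta(a'+\xi).$$

Widening the initial gaps increases a later gap if the two buyers on either side of it are in their original order, and reduces it if they have changed places. Given the ranked positions, the original order is the more likely of the two.

**Proposition 2.** *In the scaling model under Assumption 1, $\rho(z')\le\rho(z)$ implies $\tau(z')\le_{st}\tau(z)$.*

## 3 Optimal stopping with privately informed competitors

*3.1. The relaxed problem and the optimal mechanism*

Each buyer now observes only his own values. The seller commits to a mechanism, possibly random, and selects a Bayes–Nash equilibrium in which every initial type has a nonnegative expected payoff.

Let $\lambda=(1-F)/f$. Buyer $i$'s inherited information rent is $\lambda(\theta_{i,1})Y_{i,t}$, and his virtual valuation is $\theta_{i,t}-\lambda(\theta_{i,1})Y_{i,t}$. In the scaling model a negative virtual valuation stays negative, so we may replace it by zero. Accordingly, put $\kappa(x)=\max\{1-\lambda(x)/x,0\}$ and
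$$\psi_{i,t}=\begin{cases}\kappa(\theta_{i,1})\,\theta_{i,t}&\text{in the scaling model,}\\ \theta_{i,t}-\gamma^{t-1}\lambda(\theta_{i,1})&\text{in the autoregressive model.}\end{cases}\tag{1}$$
In both cases $\psi$ obeys the same law of motion as $\theta$. The *relaxed rule* applies the benchmark rule to (1), computed from the buyers' reports. Its sale date is
$$\tau=\tau(\psi_{1,1},\dots,\psi_{n,1}).$$

We call a rule *ex post implementable* if some transfers make truthful reporting a best response to truthful reporting, after every history of reports and at every profile of current values.

**Assumption 2.** (Regular demand) In the scaling model, $\kappa$ is increasing. In the autoregressive model, $\lambda$ is decreasing.

The first condition holds if the price elasticity $xf(x)/(1-F(x))$ is increasing, as it is for uniform, gamma, lognormal and Pareto distributions.

**Proposition 3.** *No mechanism earns more than $E[W_1(\psi_{1,1},\dots,\psi_{n,1})]$. Under Assumption 2, the relaxed rule is ex post implementable with transfers that satisfy participation and attain this bound.*

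Any other optimal mechanism then solves the same stopping problem, and differs only in how it resolves indifference.

*3.2. An early-sale theorem*

In the scaling model, call buyer $i$ *excluded* if $\kappa(\theta_{i,1})=0$, and let $\mathcal E$ be the event that some buyer is not excluded. Outside $\mathcal E$ the object is never sold. This is the usual reserve-price distortion. Its probability is zero or falls geometrically in $n$.

**Theorem 1.** *In the scaling model under Assumptions 1 and 2, the revenue-maximizing sale date satisfies*
$$\Pr(\tau\le t\mid\theta_{1,1},\dots,\theta_{n,1})\ \ge\ \Pr(\tau^0\le t\mid\theta_{1,1},\dots,\theta_{n,1})\tag{2}$$
*for every $t$ and every initial profile in $\mathcal E$.*

With one buyer, $\tau=\tau^0$ on $\mathcal E$, and delay takes the form of exclusion. With several buyers, excluding some of them hastens the sale, and so does handicapping the weaker of those who remain. Pareto values are the neutral case, since $\kappa$ is then constant and $\tau=\tau^0$.

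Inequality (2) cannot be strengthened to a pathwise inequality (Example 3), but the exceptional paths can be identified.

**Corollary 1.** *In the scaling model under Assumption 2, $\tau\le\tau^0$ on every realization in $\mathcal E$ on which the efficient rule sells to a buyer with the highest initial value.*

Suppose next that the seller, such as a government, maximizes revenue plus $1-\alpha$ times the buyers' payoffs, where $\alpha\in[0,1]$. Let $\tau^\alpha$ be her optimal sale date.

**Corollary 2.** *In the scaling model, suppose that Assumption 1 holds and the price elasticity is increasing. If $\alpha<\alpha'$, then $\tau^{\alpha'}\le_{st}\tau^{\alpha}$ at every initial profile with $\theta_{i,1}>\alpha'\lambda(\theta_{i,1})$ for some $i$.*

*3.3. Implementability and early sale*

If $\kappa$ were positive and decreasing, virtual valuations could be closer than values, and the relaxed rule could sell late. Incentive constraints rule this out. A buyer's weight $\kappa$ improves the terms of an option, and better terms cannot be reserved for the types who value them less.

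**Theorem 2.** *In the scaling model, suppose that Assumption 1 holds and the density of $\ln U_2$ is everywhere positive. If the benchmark rule waits at some nonzero profile in period 1, the relaxed rule is ex post implementable if and only if $\kappa$ is increasing. Otherwise $\tau=\tau^0=1$ on $\mathcal E$. In either case, (2) holds on $\mathcal E$ whenever the relaxed rule is ex post implementable.*

*3.4. Autoregressive values in a thick market*

The autoregressive model contains both forces. Information rents lower the level of the virtual valuations, which favors delay, and they widen the gaps, which favors sale. With one buyer only the first force is present, and $\tau\ge\tau^0$ on every path (Yoon, 2021, Proposition 4).

With many buyers, the leading values are of order $1/n$ apart. We let shocks and discounting be of the same order, so that neither the initial ranking nor the later news is negligible.

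**Theorem 3.** *Consider the autoregressive model under Assumption 2, with $T$ fixed, $\gamma=1-c/n$ and $\delta=1-d/n$, where $c>0$ and $d\ge0$. Suppose that $\overline\theta<\infty$ and that $f$ has a finite positive limit at $\overline\theta$. Suppose also that the shocks have a log-concave density with bounded support $[\underline\epsilon,\overline\epsilon]$, and that*
$$E[\epsilon]<(1+d/c)\,\overline\theta<\overline\epsilon.\tag{3}$$
*Then, for every $t$, both limits below exist and*
$$\lim_{n\to\infty}\Pr(\tau\le t)\ \ge\ \lim_{n\to\infty}\Pr(\tau^0\le t).$$
*The inequality is strict for $t=1$.*

Condition (3) says that a top buyer's discounted value falls on average but may rise. In the limit, the leaders' rents are too small to affect the cost of waiting, yet they double every gap between the leaders.

## 4 Applications and examples

The first two examples measure the size of the effect. The third is solved in closed form. The fourth shows the role of Assumption 1, and the fifth displays the change of sign. Shocks are independent across buyers throughout.

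**Example 1.** (One third of the efficient wait) In the scaling model, let $F$ be uniform on $[0,1]$. Each buyer is excluded with probability $1/2$. Otherwise his initial virtual valuation $2\theta_{i,1}-1$ is again uniform on $[0,1]$. Hence $\tau$ is distributed as the efficient sale date in a market with $N\sim\mathrm{Binomial}(n,1/2)$ buyers. Also, $\tau^0$ is independent of $\mathcal E$, because the ratios of uniform order statistics are independent of their maximum.

Let $n=2$ and $\delta E[U_{i,t}]\le1$ for all $t$, so that a lone buyer is served at once. Since $\Pr(N=2\mid N\ge1)=1/3$,
$$\Pr(\tau>t\mid\mathcal E)=\tfrac13\Pr(\tau^0>t\mid\mathcal E)\qquad\text{for all }t\ge1.$$
The factor does not otherwise depend on the shocks, the discount factor or the horizon.

**Example 2.** (Many buyers) Keep $F$ uniform on $[0,1]$. Let $T=\infty$, and let $\ln(\delta U_{i,t})$ be normal with mean $-\mu$ and variance $\sigma^2\in(0,2\mu)$. Appendix C shows that
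$$\limsup_{n\to\infty}E[\tau^0-\tau\mid\mathcal E]\ \ge\ \frac{\sigma^2\ln2}{2\mu^2}.\tag{4}$$
Thus the probability of excluding everyone tends to zero, but the timing distortion does not.

**Example 3.** (Uniform scaling) In Yoon's uniform scaling example, the sale occurs immediately or never. The same is true for one buyer when $U_{i,t}$ is uniform on $[0,2]$, so that values are martingales. Now take these shocks with $n=2$, $T=\infty$ and $3/4<\delta<1$. Appendix C shows that the benchmark rule waits exactly when $|\ln(z_1/z_2)|<b$, where
$$\nu\tanh(\nu b)=2\delta-\tfrac32,\qquad \nu=\sqrt{\tfrac94-2\delta}.\tag{5}$$

Suppose that the initial log ratios of values and of virtual valuations are $y$ and $y'$, with $0<y<y'<b$. If $\ln(U_{1,2}/U_{2,2})$ falls in $(-b-y',-b-y]$, the planner sells to the underdog in period 2 while the seller waits. Hence $\tau>\tau^0$ with positive probability, although (2) holds.

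**Example 4.** (Assumption 1 cannot be dropped) Let $n=2$, $T=3$ and $\delta=1$, and let $F$ be uniform on $[1,2]$. Let $U_{i,2}\in\{1,4\}$ and $U_{i,3}\in\{0.8,1.1\}$, with equal probabilities. The benchmark rule always waits in period 1. In period 2, normalize the leader's value to one. Waiting is worth $0.95$ if the ratio is at most $8/11$, and $1.025$ if the ratio is one.

At initial values $(1.8,1.2)$, the period-2 ratio is $2/3$, $1/6$ or $3/8$, so $\tau^0=2$. The initial virtual valuations are $(1.6,0.4)$. They are tied in period 2 with probability $1/4$, and then $\tau=3$. All decisions are strict, so the example survives slight smoothing of the shocks and small changes in the initial values.

**Example 5.** (The change of sign) In the autoregressive model, let $T=2$ and $\delta=1$. Let $F$ be uniform on $[1,2]$ and the shocks uniform on $[0,3]$. With one buyer and any $\gamma$, the benchmark rule sells immediately when $z\ge3/2$. Private information lowers the probability of immediate sale from $1/2$ to $1/4$. With $n$ buyers and $\gamma=1-1/n$, Theorem 3 shows that private information strictly raises this probability for all large $n$.

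## 5 Discussion

Information rents make every buyer look poorer, and they make the buyers look more different from one another. The first effect produces delay with a single buyer. The second reduces the value of waiting to identify the best buyer. For symmetric buyers with regular multiplicative shocks and increasing elasticity, we have shown that the second effect determines the comparison of sale dates whenever some buyer is not excluded.

The results have three limits. They use symmetry, and with different initial distributions a handicap on a strong buyer could make the race closer. Theorem 2 concerns ex post implementation of the relaxed rule, and it does not identify the optimal mechanism when $\kappa$ fails to be increasing. Finally, Theorem 3 is a limit result, and we do not rank the sale dates in the autoregressive model for a general fixed number of buyers. We also leave open the case of several objects, where each sale changes the race among the remaining buyers.

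## Appendix A: The optimal mechanism

**Proof of Proposition 3:** *The upper bound.* Fix a mechanism and an equilibrium. Let $q_{i,t}$ indicate a sale to $i$ in period $t$, let $\Pi_i(x)$ be the expected payoff of initial type $x$, and put
$$Q_i(x)=E\Big[\sum_t\delta^{t-1}q_{i,t}Y_{i,t}\ \Big|\ \theta_{i,1}=x\Big].$$
This function is bounded. A buyer can infer his shocks from his values. Type $x'$ can therefore behave as type $x$ would after the same shocks, which gives
$$\Pi_i(x')\ge\Pi_i(x)+(x'-x)Q_i(x).\tag{A1}$$
Thus $\Pi_i$ is convex with subgradient $Q_i$, and Fubini's theorem gives $E[\Pi_i]=\Pi_i(\underline\theta+)+E[\lambda Q_i]$. Expected revenue is therefore
$$E\Big[\sum_{i,t}\delta^{t-1}q_{i,t}\big(\theta_{i,t}-\lambda(\theta_{i,1})Y_{i,t}\big)\Big]-\sum_i\Pi_i(\underline\theta+).\tag{A2}$$
Participation makes the last sum nonnegative. The first term is at most $E[W_1(\psi_{1,1},\dots,\psi_{n,1})]$, with equality under the relaxed rule.

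*Pivot payments.* If buyer $i$ first reports $\hat x$, set $(k_i,\ell_{i,t})=(\kappa(\hat x),0)$ in the scaling model and $(k_i,\ell_{i,t})=(1,\gamma^{t-1}\lambda(\hat x))$ in the autoregressive model. Call $k_i(\theta_{i,t}-\ell_{i,t})$ his score. Scores obey the same law of motion as values, and the relaxed rule is the benchmark rule applied to reported scores.

Let $W_t^{-i}$ and $C_t^{-i}$ be the benchmark values without buyer $i$, evaluated at his rivals' reported scores. Let $R_t^{-i}$ equal zero if $i$ wins in period $t$, the winner's reported score if a rival wins, and $C_t^{-i}$ if there is no sale. A buyer with $k_i>0$ pays $(W_t^{-i}-R_t^{-i})/k_i$ in each period up to and including the sale, and also pays $\ell_{i,t}$ if he wins. A buyer with $k_i=0$ never wins and makes neither payment.

Fix these parameters with $k_i>0$, and let the rivals be truthful from period $t$ on. Under any strategy of buyer $i$, his period-$s$ payoff multiplied by $k_i$ is
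$$1\{\text{sale in }s\}\cdot(\text{winner's true score})+1\{\text{no sale in }s\}\,C_s^{-i}-W_s^{-i}.$$
Since $C_s^{-i}$ is $\delta$ times the conditional expectation of $W_{s+1}^{-i}$, the expected discounted sum of the last two terms telescopes to $-W_t^{-i}$. When $T=\infty$, the remainder vanishes by the summability assumption. The expected discounted sum of the first term is at most $W_t$ evaluated at the true scores, with equality under truthful reporting. This proves incentive compatibility for $t\ge2$.

*Entry fees.* Fix the rivals' initial scores $z_{-i}$, and let $\Phi(z)=W_1(z,z_{-i})-W_1^{-i}$. By the preceding paragraph, a buyer of type $x$ who first reports $\hat x$ obtains at most
$$B(\hat x,x)=\begin{cases}\Phi(\kappa(\hat x)x)/\kappa(\hat x)&\text{in the scaling model,}\\ \Phi(x-\lambda(\hat x))&\text{in the autoregressive model,}\end{cases}$$
where the first expression is read as zero if $\kappa(\hat x)=0$. He obtains $B(x,x)$ by always being truthful.

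Let $D(\hat x,x)$ be the right derivative of $B$ in $x$. Because $\Phi$ is increasing, convex and Lipschitz, $D$ is nonnegative and bounded, and Assumption 2 makes it increasing in $\hat x$. Charge the entry fee $B(\hat x,\hat x)-\int_{\underline\theta}^{\hat x}D(y,y)\,dy$. The net payoff from first reporting $\hat x$ is then at most
$$\int_{\underline\theta}^{\hat x}D(y,y)\,dy+\int_{\hat x}^{x}D(\hat x,y)\,dy\ \le\ \int_{\underline\theta}^{x}D(y,y)\,dy.$$
The right side is the truthful payoff. It is nonnegative and gives $\Pi_i(\underline\theta+)=0$. By (A2), the bound is attained. *Q.E.D.*

## Appendix B: The remaining proofs for Sections 2 and 3

**Proof of Proposition 1:** By symmetry and homogeneity, we may rank both profiles and normalize their largest coordinates to one. Then $z_j=\rho_1(z)\cdots\rho_{j-1}(z)$, and likewise for $z'$. Hence $z'\le z$, and $C_t(z')\le C_t(z)\le1$. *Q.E.D.*

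**Proof of Lemma 1:** Let $g$ be the density of $\xi$. Since $g$ is invariant under permutations, we may take both $a$ and $a'$ in decreasing order. The hypothesis then says that $v=a'-a$ satisfies $v_1\ge\dots\ge v_n$. For $s\in[0,1]$, the vector $a(s)=a+sv$ is also in decreasing order.

By mollification, it suffices to show that $m(s)=E[H(\Delta(a(s)+\xi))]$ is increasing whenever $H$ is bounded, smooth and increasing, with bounded partial derivatives $H_j$.

The function $m$ is Lipschitz. For each $s$, the coordinates of $X=a(s)+\xi$ are almost surely distinct. Let $A^j_{kl}$ be the set of vectors with distinct coordinates in which coordinate $k$ has rank $j$ and coordinate $l$ has rank $j+1$. On this set, the derivative of $\Delta_j$ in the direction $v$ is $v_k-v_l$. By dominated convergence,
$$m'(s)=\sum_j\sum_{k<l}(v_k-v_l)\,E\Big[H_j(\Delta(X))\big(1\{X\in A^j_{kl}\}-1\{X\in A^j_{lk}\}\big)\Big].$$

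Let $\tilde x$ be $x$ with coordinates $k$ and $l$ exchanged. This map preserves Lebesgue measure and $\Delta$, and it carries $A^j_{kl}$ onto $A^j_{lk}$. The expectation above therefore equals
$$\int_{A^j_{kl}}H_j(\Delta(x))\,\big[g(x-a(s))-g(\tilde x-a(s))\big]\,dx.$$
The two arguments of $g$ differ only in coordinates $k$ and $l$, where they are
$$\big(x_k-a_k(s),\ x_l-a_l(s)\big)\qquad\text{and}\qquad\big(x_l-a_k(s),\ x_k-a_l(s)\big).$$
These pairs have the same sum. Since $x_k>x_l$ and $a_k(s)\ge a_l(s)$, both entries of the first pair lie between the entries of the second. Schur-concavity makes the bracket nonnegative. As $H_j\ge0$ and $v_k\ge v_l$, we obtain $m'(s)\ge0$. *Q.E.D.*

**Proof of Proposition 2:** Products of vectors are taken coordinatewise. We first show that, for nonzero profiles,
$$\rho(z')\le\rho(z)\quad\Longrightarrow\quad\rho(z'U_t)\le_{st}\rho(zU_t).\tag{B1}$$
For positive profiles this is Lemma 1, since $\rho_j(z)=\exp(-\Delta_j(\ln z))$.

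In general, replace the zero coordinates of each profile by $\eta,\eta^2,\dots$ times its smallest positive coordinate. For small $\eta>0$, each ratio $\rho_j$ becomes $\max\{\rho_j,\eta\}$, so the hypothesis is preserved. As $\eta\to0$, the ratio vectors after the shock converge almost surely to those of the original profiles. This proves (B1).

Fix a date $s$. For $t\le s$, let $p_t(z)$ be the probability of no sale in periods $t,\dots,s$, starting from $z$ in period $t$. Then $p_s(z)$ is the indicator that the rule does not sell at $z$ in period $s$, and for $t<s$,
$$p_t(z)=1\{\text{no sale at }z\text{ in period }t\}\;E[p_{t+1}(zU_{t+1})].$$
By Proposition 1, each indicator is an increasing function of $\rho(z)$. If $p_{t+1}$ is an increasing function of the ratio vector, (B1) shows that the expectation is too. Backward induction gives $p_1(z')\le p_1(z)$, that is, $\Pr(\tau(z')>s)\le\Pr(\tau(z)>s)$. *Q.E.D.*

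**Proof of Theorem 1:** By Proposition 3, the relaxed rule maximizes revenue. Let $x_1\ge\dots\ge x_n$ be the initial values. Since $\kappa$ is increasing, the virtual valuations $\kappa(x_j)x_j$ are in the same order, and on $\mathcal E$ they are not all zero. Their $j$th ratio is either zero or
$$\frac{\kappa(x_{j+1})}{\kappa(x_j)}\cdot\frac{x_{j+1}}{x_j}\le\frac{x_{j+1}}{x_j}.$$
Proposition 2 gives (2). *Q.E.D.*

**Proof of Corollary 1:** Let $t=\tau^0$, let $i$ be the efficient winner, and put $k=\kappa(\theta_{i,1})>0$. No buyer has a larger weight, so $\psi_t\le k\theta_t$ coordinatewise. Hence
$$C_t(\psi_t)\le kC_t(\theta_t)\le k\theta_{i,t}=\psi_{i,t}.$$
The seller therefore sells in period $t$ if she has not already sold. *Q.E.D.*

**Proof of Corollary 2:** The objective is total surplus minus $\alpha\sum_iE[\Pi_i]$. Appendix A applies with $\alpha\lambda$ in place of $\lambda$, so the optimal weights are $\max\{1-\alpha\lambda(x)/x,0\}$. Rank the initial values as above and put $e_j=\lambda(x_j)/x_j$, which is increasing in $j$. While buyer $j+1$ has positive weight, the $j$th ratio is
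$$\frac{x_{j+1}}{x_j}\cdot\frac{1-\alpha e_{j+1}}{1-\alpha e_j},$$
which is decreasing in $\alpha$. For larger $\alpha$ it is zero. Proposition 2 completes the proof. *Q.E.D.*

**Proof of Theorem 2:** If $C_1(1,\dots,1)\le1$, Proposition 1 shows that the benchmark rule sells in period 1 at every nonzero profile, so $\tau=\tau^0=1$ on $\mathcal E$. With one buyer, (2) holds with equality, and the equivalence in the theorem is asserted for competing buyers, $n\ge2$. Suppose then that $n\ge2$ and $C_1(1,\dots,1)>1$. In view of Proposition 3 and Theorem 1, we need only show that ex post implementability makes $\kappa$ increasing.

Fix $x_0$ with $\kappa(x_0)>0$, and give every rival of buyer $i$ the initial value $x_0$. Let $z_{-i}$ be their initial virtual valuations, and put $\phi(z)=C_1(z,z_{-i})$. By continuity, there is an open interval $J$ containing $x_0$ such that every report $\hat x\in J$ has $\kappa(\hat x)>0$ and induces waiting.

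*Step 1: $\phi$ is strictly convex on $(0,\infty)$.* Suppose that it is affine on $[z',z'']$, where $0<z'<z''$. We have $\phi(z)=\delta E[W_2(zU_{i,2},z_{-i}U_{-i,2})]$, and the integrand is convex in $z$. It is therefore affine on $[z',z'']$ for almost every shock. By continuity and full support, it is affine there for every positive shock.

It follows that, for every positive $y_{-i}$, the function $W_2(\cdot,y_{-i})$ is affine on $[uz',uz'']$ for all $u>0$, and hence on $[0,\infty)$. By homogeneity and continuity, its slope is $W_2(1,0)$. Thus
$$W_2(y_i,y_{-i})=W_2(y_i,0)+W_2(0,y_{-i}).$$
An optimal policy at a positive profile $y$ must then give buyer $i$ expected discounted value $W_2(y_i,0)$, and give his rivals $W_2(0,y_{-i})>0$. Redirecting the rivals' sales to $i$ would give him more than $W_2(y_i,0)$, which is impossible.

*Step 2: payoffs after a report in $J$.* Fix $\hat x\in J$ and put $k=\kappa(\hat x)$. Fix the rivals' period-2 values $y_{-i}$. Let $u(y)$ be buyer $i$'s truthful continuation payoff when his period-2 value is $y$, and let $yQ(y)$ be his expected discounted value from the allocation.

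The imitation argument behind (A1) shows that $u$ is convex with subgradient $Q$. The policy used at $y$ is optimal for the scores at $y$ and feasible at any other $y'$. Hence $y\mapsto W_2(ky,\kappa(x_0)y_{-i})/k$ also has subgradient $Q$, and the two functions differ by a term that does not depend on $y$.

The law of $y_{-i}$ does not depend on buyer $i$'s initial type. So type $x$, by reporting $\hat x$ and then being truthful, obtains
$$K(\hat x)+\phi(\kappa(\hat x)x)/\kappa(\hat x)$$
for some function $K$.

*Step 3: monotonicity.* Take $x<x'$ in $J$. Adding the constraints that neither type gains by reporting the other gives
$$\int_x^{x'}\big[\phi'(\kappa(x')y)-\phi'(\kappa(x)y)\big]\,dy\ge0,$$
where $\phi'$ is the right derivative. It is strictly increasing by Step 1, so $\kappa(x')\ge\kappa(x)$. Thus the continuous function $\kappa\ge0$ is locally increasing wherever it is positive. It cannot return to zero after becoming positive, so it is increasing everywhere. *Q.E.D.*

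**Proof of Theorem 3:** *The initial profiles.* Label the buyers in decreasing order of initial value. By Assumption 2, this is also the order of their initial virtual valuations. Let $\Gamma_j$ be the partial sums of independent standard exponential variables. By the usual representation of order statistics, we may take $1-F(\theta_{j,1})=\Gamma_j/\Gamma_{n+1}$.

Put $a_j=-\Gamma_j/f(\overline\theta-)$. We have $\Gamma_{n+1}/n\to1$ almost surely, and $\lambda(x)/(\overline\theta-x)\to1$ as $x\to\overline\theta$. Hence, almost surely, for every $j$,
$$n(\theta_{j,1}-\overline\theta)\to a_j,\qquad n(\psi_{j,1}-\overline\theta)\to2a_j.$$

*The limit problem.* Let $z$ denote either $\theta$ or $\psi$, and put $M=cT(\overline\epsilon-\underline\epsilon)$. Given the sequence $a$, choose $N\ge2$ with $a_1-a_{N+1}>M$. For large $n$, whatever the shocks, $z_{1,t}$ is positive and exceeds $z_{j,t}$ for all $j>N$ and $t\le T$. The object is then sold by period $T$ to one of the first $N$ buyers.

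For $j\le N$, uniformly in the shocks,
$$n(\delta^{t-1}z_{j,t}-\overline\theta)\ \to\ S_{j,t}=S_{j,1}+\sum_{s=2}^t\xi_{j,s},\qquad\xi_{j,s}=c\epsilon_{j,s}-(c+d)\overline\theta,$$
where $S_{j,1}$ is $a_j$ for values and $2a_j$ for virtual valuations. By backward induction, the correspondingly rescaled continuation values converge uniformly to those of the problem
$$\max_{\tau\le T}E\big[\max_{j\le N}S_{j,\tau}\big].$$
Denote its continuation values by $\tilde C_t$, for $t<T$, and its earliest optimal stopping time by $\tilde\tau(\cdot)$. Each $\tilde C_t$ is symmetric, increasing and convex, and adding a constant to all coordinates adds that constant to $\tilde C_t$.

*Convergence of the sale dates.* By (3), $E[\xi]<0$. The function $S_j\mapsto S_j-\tilde C_t(S)$ is concave, and it equals $-E[\xi]>0$ once $j$ leads by more than $M$. It therefore has at most one zero. Hence the states at which stopping and waiting are equally good form a Lebesgue-null set.

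For each fixed $N$, the state has a density at every date. So almost surely no such state is visited, for any $N$. It follows that $\tau^0\to\tilde\tau(a)$ and $\tau\to\tilde\tau(2a)$ almost surely.

*The comparison.* Normalize the leader's coordinate to zero. Wider gaps then lower every other coordinate, so the limit stopping region is increasing in the gap vector. The shock vectors have a product log-concave density, which is Schur-concave. Since $\Delta(2a)\ge\Delta(a)$, Lemma 1 and the induction in the proof of Proposition 2 give $\tilde\tau(2a)\le_{st}\tilde\tau(a)$, conditional on $a$. Taking expectations proves the weak inequality.

*Strictness.* By (3), $\xi>0$ with positive probability. Since $\xi$ is bounded, $E[\max_{j\le N}\xi_{j,2}]>0$ for some $N$. The function
$$u\mapsto\tilde C_1\big(0,-u,\dots,-(N-1)u\big)$$
is convex, positive at $u=0$, and equal to $E[\xi]<0$ for large $u$. It has a unique positive zero $u_0$.

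Waiting is thus strictly optimal when all $N-1$ gaps are near $3u_0/4$, and selling is strictly optimal when those gaps are doubled. With positive probability, the first $N-1$ gaps of $a$ are near $3u_0/4$ and the next gap exceeds $M$. On this event, $\tilde\tau(2a)=1<\tilde\tau(a)$. Since $\tilde\tau(a)=1$ always implies $\tilde\tau(2a)=1$, the inequality is strict for $t=1$. *Q.E.D.*

## Appendix C: Calculations for the examples

**Example 2.** Let $m(n)=E[\tau^0]$ with $n$ buyers. This is finite. Indeed, $\delta E[U]<1$ implies that the rule sells whenever $\rho_1$ is small enough, and from any state this happens next period with probability bounded away from zero.

We first bound $m(n)$ from below. The function $h(u)=\sigma\sqrt{2u}-\mu u$ is strictly increasing on $[0,u^*]$, where $u^*=\sigma^2/(2\mu^2)$. Fix $0<u<u^*$ and numbers $h(u)<\beta<\beta'<h(u^*)$. Let $M_t=\delta^t\max_i\theta_{i,t+1}$ be the largest discounted value after $t$ shocks.

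For $1\le t\le u\ln n$, the Gaussian tail bound gives
$$\Pr(M_t>n^\beta)\le n\exp\Big(-\frac{(\beta\ln n+\mu t)^2}{2\sigma^2t}\Big)\le n^{-\eta},\qquad \eta=\frac{\beta-h(u)}{\sigma\sqrt{2u}}>0.$$
So with probability tending to one, $M_t\le n^\beta$ for all $t\le u\ln n$.

Let $t^*=\lceil u^*\ln n\rceil$. About half the buyers start above $1/2$, and the maximum of that many standard normal variables is $(1+o(1))\sqrt{2\ln n}$ in probability. Hence $\Pr(M_{t^*}>n^{\beta'})\to1$. By Doob's maximal inequality, with probability tending to one, the conditional probability of this event stays above $1/2$ at all dates. Waiting for $t^*$ shocks is then worth at least $n^{\beta'}/2>n^\beta$, so $\tau^0>u\ln n$. We conclude that
$$\liminf_n\, m(n)/\ln n\ge u^*.\tag{C1}$$

By Example 1, $E[\tau^0-\tau\mid\mathcal E]=m(n)-E[m(N)\mid N\ge1]$. Let $A>0$ be any number exceeding the limit superior of this expression. Jensen's inequality gives $E[\log_2N\mid N\ge1]\le\log_2n-1+o(1)$. Hence $e(n)=m(n)-A\log_2n$ satisfies $e(n)\le E[e(N)\mid N\ge1]$ for large $n$. This implies $e(n)\le\max_{1\le k<n}e(k)$, so $e$ is bounded above. By (C1), $A\ge u^*\ln2$, which proves (4).

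**Example 3.** Write $W(z)=\sqrt{z_1z_2}\,w(y)$ and $C(z)=\sqrt{z_1z_2}\,v(y)$, where $y=\ln(z_1/z_2)$. Since $-\ln(U/2)$ is standard exponential, the Bellman equation becomes
$$w(y)=\max\{e^{|y|/2},v(y)\},\qquad v(y)=\frac{2\delta}{3}\int e^{-3|s|/2}w(y+s)\,ds.$$
The Bellman operator is a contraction with modulus $\delta$ in the norm $\sup_y|w(y)|/\cosh(y/2)$. Among continuous functions with finite norm, the second equation is equivalent to $\frac94v-v''=2\delta w$.

Take
$$v(y)=\begin{cases}e^{b/2}\cosh(\nu y)/\cosh(\nu b),&|y|\le b,\\ \delta e^{|y|/2}+(1-\delta)e^{2b-3|y|/2},&|y|\ge b.\end{cases}$$
Both pieces equal $e^{b/2}$ at $|y|=b$, and (5) equates their derivatives there. For $|y|<b$ we have $v(y)>e^{|y|/2}$, because $\nu\tanh(\nu|y|)<1/2$ on that interval. For $|y|\ge b$ we have $v(y)\le e^{|y|/2}$. With $w=\max\{e^{|y|/2},v\}$, each piece solves the differential equation. This is therefore the solution, and the rule waits exactly when $|y|<b$.
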